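\documentclass[runningheads,envcountsame]{llncs}

\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb}
\usepackage{hyperref}

\newcommand{\Kar}{\mathsf{Kar}}
\newcommand{\CT}{\mathsf C}
\newcommand{\LT}{\mathsf L}
\newcommand{\TT}{\mathsf T}
\newcommand{\D}{\mathcal D}
\newcommand{\real}{\mathsf{real}}
\newcommand{\lreal}{\underline{\mathsf{real}}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}

\title{Primal Idempotents in Simply Typed CHAD with Variants: Lower Bounds via Finite Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Primal Idempotents in Simply Typed CHAD}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Lucatelli Nunes, Simm, and V\'ak\'ar remove the dependent types from
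reverse-mode automatic differentiation with variants by splitting idempotents.
At data types their idempotents only project cotangents. At function types they
also wrap the primal value. In the set-theoretic model a change of carrier
always removes these wrappers. We ask when this can be done in the simply typed
target language.

It can be done at every type of order at most one, but not at
$$
(\real\to1+\real)\to\real .
$$
Hence splitting only the cotangent projectors does not give a cartesian closed
category. We determine exactly which functionals, from data and data-to-data
functions to data, have a wrapper-free type. Removal can also be possible but
nonelementary: for a source type of size $O(n)$, every wrapper-free primal type
has size at least a tower of $n$ twos, even with sharing.

The lower bounds assume that the target's equations have enough finite models.
This holds for $\beta\eta$-equality with arbitrary first-order primitives, and
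for denotational equality over the reals with polynomial primitives. The proofs
count fixed points over finite fields and apply the Ax--Schanuel theorem to the
counts.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Reverse-mode automatic differentiation (AD) pairs each value with a space of
cotangents, and each computation with a linear map from output cotangents to
input cotangents. In Combinatory Homomorphic Automatic Differentiation (CHAD),
this pairing is a structure-preserving functor on syntax~\cite{VS}. When the
source has variants, the cotangent space depends on the branch taken, and the
natural target language is dependently typed~\cite{LV}.

Lucatelli Nunes, Simm, and V\'ak\'ar~\cite{LSV} show that a simply typed target
suffices. They interpret a source type $\tau$ by a primal type $A_\tau$, an
ambient cotangent type $V_\tau$, and an idempotent $e_\tau=(r_\tau,p_\tau)$. The
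projector $p_\tau$ selects the valid cotangents. The primal part $r_\tau$ is the
identity at data types. At a function type it is a \emph{wrapper}
$h\mapsto e_\sigma he_\tau$, which the generated program applies whenever it uses
a variable of that type.

Those authors observe that their carriers need this wrapper. Better carriers
might avoid it, so that every inhabitant of the primal type is valid and only
cotangents are projected. Their completion theorem suggests as much: over sets,
every completed object is isomorphic to one with $r=1$. We call such an
isomorphism, given by target terms, a \emph{wrapper-free presentation}.

The obstruction in the syntax is numerical. Let the primal reals be a set of $x$
elements and the cotangent reals a field of $y$ elements. The cardinality of a
nonempty target type is then built from $1$, $x$, and $y$ by sums, products, and
powers. The wrapper at $(\real\to1+\real)\to\real$, however, has exactly
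\begin{equation}
\label{eq:example}
x^{(1+xy)^x}\;y^{\,x^2y\,(1+xy)^{x-1}}
\end{equation}
fixed points. We prove that the subtraction in $x-1$ cannot be eliminated, so no
target type has this cardinality.

\paragraph{Contributions.}
The negative statements below use the finite-model assumption of
Section~\ref{sec:models}. The positive statements need no such assumption.
\begin{enumerate}
\item Every source type of order at most one has a wrapper-free presentation
(Proposition~\ref{prop:positive}).
\item For inhabited data types $\delta,\alpha_i,\beta_i,\gamma$, the type
$(\delta\times\prod_i(\alpha_i\to\beta_i))\to\gamma$ fails to have one exactly
when $\gamma$ is infinite and, for some $i$, $\alpha_i$ is infinite and $\beta_i$
has branches of different dimensions (Theorem~\ref{thm:criterion}). In
particular, the Karoubi envelope in~\cite{LSV} cannot be replaced by the
fibrewise one (Corollary~\ref{cor:fibrewise}).
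\item Where a wrapper-free presentation exists, its size has no elementary bound
in the size of the source type. For an explicit family we determine the least
number of arrows up to a constant factor (Theorem~\ref{thm:size}).
\end{enumerate}

Section~\ref{sec:presentations} constructs presentations,
Section~\ref{sec:models} counts fixed points, and Section~\ref{sec:lower} proves
the lower bounds. The appendices prove two lemmas and extend the results to
targets with inductive and coinductive types.

\section{The completed target and wrapper-free presentations}
\label{sec:presentations}

We first recall the interpretation of~\cite{LSV}. We then reduce the removal of
wrappers to the splitting of a single term, and split that term in the cases
needed later.

\subsection{Source types and the completed interpretation}

Source types are generated from $\real$, $0$, and $1$ by $+$, $\times$, and
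$\to$; we read $\real^n$ as a product. \emph{Data types} contain no arrow and
have order zero. Sums and products take the maximum order, and
$\operatorname{ord}(\tau\to\sigma)=
\max(\operatorname{ord}\tau+1,\operatorname{ord}\sigma)$.

By distributivity, a data type $\delta$ is isomorphic to a finite sum with $c_m$
copies of each $\real^m$. Put $[\delta](u)=\sum_mc_mu^m$. We call $\delta$
\emph{inhabited} if $[\delta]\ne0$, \emph{finite} if $[\delta]$ is constant, and
\emph{equidimensional} if $[\delta]$ has a single term.

The target is that of basic CHAD~\cite{VS} with finite coproducts. Its cartesian
and linear types are
$$
\begin{aligned}
A,B&::=\real\mid0\mid1\mid A+B\mid A\times B\mid A\to B\mid V\multimap W,\\
V,W&::=\lreal\mid0\mid V\oplus W\mid A\to V\mid{!A}\otimes V.
\end{aligned}
$$
Primitives are operations $\real^n\to\real$, tests $\real^n\to1+1$, and linear
operations $\lreal^k\multimap\lreal^l$ with parameters in $\real^n$. Terms are
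taken modulo the $\beta\eta$-laws, including those of the additive structure, and
a set of \emph{declared equations}. Write $\CT$ for the category of cartesian
terms and $\LT$ for the indexed category of linear terms.

The reverse target $\TT=\Sigma_{\CT}\LT^{\mathrm{op}}$ has objects $(A,V)$. An
arrow $(A,V)\to(B,W)$ is a term $f:A\to B$ with a family of linear terms
$f^*_a:W\multimap V$, and $(gf)^*_a=f^*_ag^*_{f(a)}$. An object of its Karoubi
envelope $\Kar(\TT)$ is $E=((A,V),e)$, where $e=(r,p)$ satisfies
$$
r^2=r,\qquad p_ap_{r(a)}=p_a.
$$
An arrow from $E$ to $F=((B,W),d)$, with $d=(s,q)$, is an arrow $h$ of $\TT$ such
that $h=dhe$.

The category $\Kar(\TT)$ is bicartesian closed~\cite[Section~4.1]{LSV}. Products
are componentwise. The coproduct $E+F$ has carrier $(A+B,V\oplus W)$, primal
idempotent $r+s$, and projectors $p_a\oplus0$ and $0\oplus q_b$ on its two
branches. The exponential $F^E$ has carrier
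$(A\to B\times(W\multimap V),\ {!A}\otimes W)$. The primal and linear parts of
its idempotent are
\begin{equation}
\label{eq:exp}
(f,\phi)\mapsto\bigl(sfr,(p_a\phi_{r(a)}q_{f(r(a))})_a\bigr),
\qquad
a\otimes w\mapsto r(a)\otimes q_{f(r(a))}w.
\end{equation}
Starting from $\D(\real)=((\real,\lreal),1)$, this structure assigns an object
$\D(\tau)=((A_\tau,V_\tau),(r_\tau,p_\tau))$ to every source type.

\subsection{Splitting the primal idempotent}

\begin{definition}
A \emph{wrapper-free presentation} of $E\in\Kar(\TT)$ is an isomorphism
$E\cong((A',V'),(1,p'))$, and $A'$ is its \emph{primal type}. We call $E$
\emph{constant} if it has such a presentation with $p'=1$. These terms apply to a
source type $\tau$ through $\D(\tau)$.
\end{definition}

The types $A',V'$ and the terms of the isomorphism are arbitrary. They need not
be chosen compositionally.

\begin{lemma}[Primal splitting]
\label{lem:split}
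The object $E=((A,V),(r,p))$ has a wrapper-free presentation with primal type
$A'$ if and only if $r$ splits through $A'$ in $\CT$.
\end{lemma}

\begin{proof}
The primal parts of an isomorphism and its inverse split $r$. Conversely, let
$r=ik$ with $ki=1_{A'}$, and put $p'_b=p_{i(b)}$. Since $ri=i$, each $p'_b$ is
idempotent, and $p_ap'_{k(a)}=p_ap_{r(a)}=p_a$. These equations show that
$(k,p)$ and $(i,p')$ are Karoubi arrows between $E$ and $((A',V),(1,p'))$. Their
composites are $(r,p)$ and $(1,p')$, the identities of the two objects.
\qed
\end{proof}

Write $|E|=(A,r)$ for the primal part of $E$. It is an object of $\Kar(\CT)$, and
we call it \emph{plain} if it is isomorphic to some $(A',1)$. Call $E$
\emph{good} if $|E^G|$ is plain for every constant $G$. Taking $G$ terminal, we
see that good objects have wrapper-free presentations.

\begin{proposition}[Presentations at order one]
\label{prop:positive}
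Good objects include the constant ones. They are closed under finite products,
finite coproducts, and $F\mapsto F^H$ for any finite coproduct $H$ of constant
objects. Hence every source type of order at most one has a wrapper-free
presentation.
\end{proposition}

\begin{proof}
Constant objects are closed under products and exponentials, so they are good.
Closure under products follows from $|(F\times F')^G|\cong|F^G|\times|F'^G|$. If
$H=\coprod_iG_i$ with $G_i$ constant, then
$(F^H)^G\cong\prod_iF^{G_i\times G}$, so $F^H$ is good whenever $F$ is.

For coproducts, let $F=((B,W),(s,q))$. For a linear type $U$ define
$$
F\langle U\rangle=
\bigl(B\times(W\multimap U),\ (b,\phi)\mapsto(s(b),\phi q_b)\bigr)\in\Kar(\CT).
$$
By \eqref{eq:exp}, for $G=((A,U),1)$ we have
\begin{equation}
\label{eq:bracket}
|F^G|\cong A\to F\langle U\rangle.
\end{equation}
Thus $F$ is good exactly when every $F\langle U\rangle$ is plain; for necessity
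take $A=1$. Now let $F'$ have carrier $(B',W')$. The carrier of
$(F+F')\langle U\rangle$ is isomorphic to
$$
B\times(W\multimap U)\times(W'\multimap U)
\;+\;
B'\times(W\multimap U)\times(W'\multimap U).
$$
The idempotent sends $(b,\phi,\phi')$ in the left summand to
$(s(b),\phi q_b,0)$, and acts symmetrically on the right. A type equipped with a
constant idempotent is terminal in $\Kar(\CT)$. Therefore
$(F+F')\langle U\rangle\cong F\langle U\rangle+F'\langle U\rangle$, which gives
closure under coproducts.

Finally, data types are finite coproducts of constant objects. Types of order at
most one are generated from $\real,0,1$ by sums, products, and $\delta\to(-)$ for
data types $\delta$.
\qed
\end{proof}

\section{Finite models and the cardinality obstruction}
\label{sec:models}

A splitting of $r_\tau$ consists of two terms and two equations. It therefore
survives in every model of the finitely many declared equations used to derive
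it. We choose models in which both sides can be counted.

\subsection{Finite models of the target}

A \emph{standard model} interprets $\real$ as a nonempty set $X$ and $\lreal$ as
a field $\mathbb F$, and gives some interpretation to each primitive. Cartesian
types denote sets and linear types denote $\mathbb F$-vector spaces. Arrows
denote full function spaces, $V\multimap W$ denotes all linear maps, and
${!A}\otimes V$ denotes $\bigoplus_{a\in A}V$. Such a model satisfies the
$\beta\eta$-laws. If $X$ and $\mathbb F$ are finite, its \emph{size} is
$(x,y)=(\#X,\#\mathbb F)$. The \emph{real model} has $X=\mathbb F=\RR$ and the
intended primitives.

Call a set of sizes \emph{rich} if, for infinitely many $x$, it contains $(x,y)$
for infinitely many $y$.

\paragraph{Finite-model assumption.}
For every finite set of declared equations, the sizes of the finite standard
models satisfying it form a rich set.

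\medskip
Call a primitive \emph{polynomial} if its intended meaning is a real polynomial
or, for a linear primitive, a matrix of real polynomials in its parameters.

\begin{lemma}[Finite models of real equations]
\label{lem:transfer}
The finite-model assumption holds if every declared equation mentions only
polynomial primitives and is true in the real model. The equations may have any
types, and the language may have further primitives.
\end{lemma}

Appendix~\ref{app:transfer} gives the proof. One case is pure
$\beta\eta$-equality with arbitrary primitives. In another, the primitives are
polynomial and we declare \emph{all} true equations. Our lower bounds then
exclude presentations that are only denotationally correct.

\subsection{Counting fixed points}

In a finite standard model define
$$
P_\tau(t)=\sum_{a\in\Fix(r_\tau)}t^{\rk p_{\tau,a}}.
$$
This polynomial counts the valid primal values by the dimension of their
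cotangent space.

\begin{lemma}[Counting rules]
\label{lem:count}
We have $P_\real=xt$, $P_0=0$, $P_1=1$, $P_{\tau+\sigma}=P_\tau+P_\sigma$, and
$P_{\tau\times\sigma}=P_\tau P_\sigma$. In particular $P_\delta(t)=[\delta](xt)$
for data types. If $P_\tau(t)=\sum_jN_jt^j$, then
\begin{equation}
\label{eq:count}
P_{\tau\to\sigma}(t)=\prod_jP_\sigma(ty^j)^{N_j}.
\end{equation}
\end{lemma}

\begin{proof}
Only \eqref{eq:count} needs an argument, and we follow the comparison of
exponentials in~\cite{LSV}. Write $e_\tau=(r,p)$ and $e_\sigma=(s,q)$. A fixed
point $(f,\phi)$ of \eqref{eq:exp} gives, for each $a\in\Fix(r)$, an element
$f(a)\in\Fix(s)$ and a map $\phi_a=p_a\phi_aq_{f(a)}$. The latter amounts to a
linear map $\im q_{f(a)}\to\im p_a$. Any such data extend to a unique fixed
point, by $f(a)=f(r(a))$ and $\phi_a=p_a\phi_{r(a)}$. The projector at this fixed
point has image $\bigoplus_{a\in\Fix(r)}\im q_{f(a)}$. Hence
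$$
P_{\tau\to\sigma}(t)
=\prod_{a\in\Fix(r)}\ \sum_{b\in\Fix(s)}y^{\rk p_a\cdot\rk q_b}\,t^{\rk q_b}
=\prod_{a\in\Fix(r)}P_\sigma(ty^{\rk p_a}),
$$
which is \eqref{eq:count}.
\qed
\end{proof}

A \emph{circuit} is a straight-line program with inputs $x,y$, positive integer
constants, and gates $f+g$, $fg$, and $f^g$. The function it computes is a
\emph{Skolem function}. Every gate is positive and real-analytic on
$\Omega=(0,\infty)^2$.

For a cartesian type $A$, let $\operatorname{arr}(A)$ be the number of its
\emph{distinct} cartesian subexpressions of the form $B\to B'$ or
$V\multimap W$. This is a lower bound on the size of $A$ even when repeated
subexpressions are shared.

\begin{proposition}[Cardinality obstruction]
\label{prop:obstruction}
Under the finite-model assumption, suppose that $\tau$ has a wrapper-free
presentation with primal type $A$, and that $P_\tau(1)>0$ in all finite standard
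models. Then some circuit with at most $\operatorname{arr}(A)$ exponentiations
has value $P_\tau(1)$ on a rich set of sizes.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:split}, $r_\tau$ splits through $A$. The derivation uses
finitely many declared equations. In their finite models
$\#A=\#\Fix(r_\tau)=P_\tau(1)$.

Compute $\#A$ with one gate for each distinct subexpression, recording the
cardinality of a cartesian type and the dimension of a linear type. Both
$B\to V$ and ${!B}\otimes V$ have dimension $\#B\cdot\dim V$. The only
exponentiations are
$$
\#(B\to B')=(\#B')^{\#B},
\qquad
\#(V\multimap W)=y^{\dim V\cdot\dim W}.
$$
By induction, whether a gate is zero does not depend on the model. Drop zero
summands and replace powers with exponent zero by $1$. Since the output is
nonzero, the gates on which it still depends form a circuit.
\qed
\end{proof}

\section{Lower bounds for wrapper-free presentations}
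\label{sec:lower}

It remains to show that certain counts have no circuit, or no small circuit.
Inspecting their formulas is not enough, since Skolem functions satisfy
identities beyond the usual laws of exponents~\cite{Wilkie}. We use invariants of
the functions themselves.

\subsection{Two constraints on Skolem functions}

We rely on two published theorems.

\paragraph{Hardy's theorem~\cite{Hardy}.}
A function built from one variable and real constants by field operations,
$\exp$, and $\log$, and defined for all large arguments, is eventually positive,
eventually negative, or eventually zero.

Thus two such functions that are analytic on $(0,\infty)$ are equal if they agree
at arbitrarily large arguments. Two such functions of $(x,y)$ that are analytic on
$\Omega$ are equal if they agree on a rich set: apply the one-variable statement
first in $y$, and then in $x$ for each real $y>0$.

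\paragraph{Ax's theorem~\cite[Theorem~3]{Ax}.}
Let $\ell_1,\dots,\ell_n$ be real-analytic on a connected open subset of $\RR^d$
and $\QQ$-linearly independent modulo constants. If their Jacobian has generic
rank $k$, then
$$
\operatorname{trdeg}_{\RR}\RR(\ell_1,\dots,\ell_n,e^{\ell_1},\dots,e^{\ell_n})
\ge n+k.
$$

The first constraint says that independent bases with independent exponents
require many exponentiations.

\begin{lemma}[Independent exponents]
\label{lem:rank}
Let $b_0\in\RR[v]$ and $b_j,g_j\in\QQ[v]$ for $1\le j\le n$. Suppose that the
$g_j$ are positive on $(0,\infty)$ and that the $\log g_j$ are $\QQ$-linearly
independent modulo constants. If a circuit in the single variable $v$ with $s$
exponentiations computes
$$
T=e^{b_0}\prod_{j=1}^ng_j^{\,b_j}
$$
on $(0,\infty)$, then the span of $b_1,\dots,b_n$ has dimension at most $2s+1$.
\end{lemma}

\begin{proof}
Let $\mathcal F$ be the field generated over $\RR(v)$ by $\log T$ and by the two
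functions $\log f$ and $f^g$ for each gate $f^g$. It contains every gate, and its
transcendence degree over $\RR(v)$ is at most $2s+1$. It is closed under
differentiation, by induction along the circuit and the formula
$(f^g)'=f^g(g'\log f+gf'/f)$.

Choose a basis $h_1,\dots,h_k$ of the $\QQ$-span of $b_1,\dots,b_n$; we may
assume $k\ge1$. Then
$$
\log T=b_0+\sum_{i=1}^kh_i\ell_i,
\qquad
\ell_i=\sum_jc_{ij}\log g_j,
$$
for a rational matrix $(c_{ij})$ of rank $k$. Each $\ell_i'$ lies in $\RR(v)$.
Repeated differentiation therefore gives $\sum_ih_i^{(m)}\ell_i\in\mathcal F$ for
all $m\ge0$. The Wronskian of the $h_i$ is nonzero, so every $\ell_i$ lies in
$\mathcal F$.

The $\ell_i$ are $\QQ$-linearly independent modulo constants, and each
$e^{\ell_i}$ is algebraic over $\RR(v)$. By Ax's theorem the $\ell_i$ are
algebraically independent over $\RR(v)$. Hence $k\le2s+1$.
\qed
\end{proof}

The second constraint excludes the exponent in \eqref{eq:example}. It follows
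from a normal form due to Wilkie~\cite{Wilkie}, and Appendix~\ref{app:normal}
gives a complete proof.

\begin{lemma}[No denominators in exponents]
\label{lem:integral}
Let $Z=\prod_if_i^{\,m_i}$, where the $f_i\in\NN[x,y]$ are nonzero and the $m_i$
are nonconstant monomials $x^ay^b$. Let $\rho\in\QQ(x,y)$ be defined throughout
$\Omega$. If $G$ and $G\,y^{Z\rho}$ are both Skolem functions, then $\rho$ is a
polynomial.
\end{lemma}

\subsection{The criterion at order two}

\begin{theorem}[Wrapper-elimination criterion]
\label{thm:criterion}
Under the finite-model assumption, let $\delta,\alpha_i,\beta_i,\gamma$ be
inhabited data types and put
$$
\xi=\delta\times\prod_{i=1}^k(\alpha_i\to\beta_i).
$$
The following are equivalent.
\begin{enumerate}
\item The type $\xi\to\gamma$ has a wrapper-free presentation.
\item Either $\gamma$ is finite, or for every $i$ the type $\alpha_i$ is finite
or $\beta_i$ is equidimensional.
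\end{enumerate}
The implication from \textup{(2)} to \textup{(1)} holds without the assumption.
\end{theorem}

\begin{proof}
Assume (2). If $\gamma$ is finite, then $\D(\gamma)\cong((B,0),1)$ for some $B$.
By Proposition~\ref{prop:positive}, $\D(\xi)\cong((A,V),(1,p))$ for some $A,V,p$.
The exponential of these objects has primal type $A\to B\times(0\multimap V)$.
Its primal idempotent \eqref{eq:exp} is the identity, because $0\multimap V$ is
terminal.

In the other alternative, consider a factor $\alpha_i\to\beta_i$. If $\alpha_i$
is finite, the factor is isomorphic to a data type. If $\beta_i$ is
equidimensional, then $\beta_i\cong(1+\dots+1)\times\real^d$ is constant. The
factor is then a product of exponentials of constant objects, so it is constant
too. By distributivity $\D(\xi)$ is a finite coproduct of constant objects, and
Proposition~\ref{prop:positive} gives (1).

Now suppose that (1) holds with primal type $A$ and that (2) fails. Write
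$[\alpha_i](u)=\sum_ma_{im}u^m$, and define nonzero polynomials in $\NN[u]$ by
$$
S_0=[\delta]\prod_i[\beta_i]^{a_{i0}},
\qquad
S_m=\prod_i[\beta_i]^{a_{im}}\quad(m\ge1).
$$
Almost all of them equal $1$. Since (2) fails, $[\gamma]$ is nonconstant, and
some $S_\mu$ with $\mu\ge1$ has at least two terms. Lemma~\ref{lem:count} gives
\begin{align}
P_\xi(t)&=\prod_{m\ge0}S_m(xty^m)^{x^m}=:\sum_jN_jt^j,\label{eq:Pxi}\\
T:=P_{\xi\to\gamma}(1)&=\prod_j[\gamma](xy^j)^{N_j}.\label{eq:T}
\end{align}
By Proposition~\ref{prop:obstruction}, a circuit with
$s\le\operatorname{arr}(A)$ exponentiations computes $T$ on a rich set. We
distinguish two cases.

\smallskip\noindent\emph{Case 1: $[\gamma]$ has at least two terms.}
Fix an integer $x>2s+1$ that is paired with infinitely many $y$ in the rich set.
The $N_j$ are now finitely many polynomials in $\NN[y]$. By Hardy's theorem the
circuit computes \eqref{eq:T} for all $y>0$. We apply Lemma~\ref{lem:rank} with
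$b_0=N_0\log[\gamma](x)$, and with $g_j=[\gamma](xy^j)$ and $b_j=N_j$ for
$j\ge1$.

Write $[\gamma](u)=cu^w(1+c'u^d+\cdots)$, where $c,c'>0$, $d\ge1$, and the
omitted terms have higher degree. Near $y=0$, the function $\log g_j$ is the sum
of a constant, the term $wj\log y$, and a power series of order exactly $jd$. In
a constant linear combination of the $\log g_j$, the multiples of $\log y$ must
cancel, and then so must the power series. Their orders are distinct, so the
combination is trivial.

To bound the span of the $N_j$, give $t^jy^l$ the weight $l-\mu j$. The factor of
\eqref{eq:Pxi} with $m=\mu$ is homogeneous of weight zero. It has at least $x+1$
terms, since $S_\mu$ has nonnegative coefficients and at least two terms. In
every other factor the terms have distinct weights, so exactly one has least
weight. If $w_0$ is the least weight occurring in $P_\xi$, then $P_\xi$ therefore
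contains $t^jy^{w_0+\mu j}$ for at least $x+1$ values of $j$. For each of these,
$N_j$ has order exactly $w_0+\mu j$ at $y=0$. So at least $x$ of the $N_j$ with
$j\ge1$ are linearly independent. Lemma~\ref{lem:rank} gives $x\le2s+1$, a
contradiction.

\smallskip\noindent\emph{Case 2: $[\gamma](u)=cu^w$ with $w\ge1$.}
Now $T=(cx^w)^{P_\xi(1)}y^{wP_\xi'(1)}$. From \eqref{eq:Pxi} we obtain
$P_\xi(1)=S_0(x)Z$ and $P'_\xi(1)=Z\rho$, where
$$
Z=\prod_{m\ge1}S_m(xy^m)^{x^m},
\qquad
\rho=xS_0'(x)+S_0(x)\sum_{m\ge1}x^m\,\frac{xy^m\,S_m'(xy^m)}{S_m(xy^m)}.
$$
Thus $T=G\,y^{Zw\rho}$ for the Skolem function $G=(cx^w)^{S_0(x)Z}$. This formula
is analytic on $\Omega$, so by Hardy's theorem the circuit computes it on all of
$\Omega$. By Lemma~\ref{lem:integral}, $\rho$ is a polynomial.

However, $S_\mu$ has a complex root $\zeta\ne0$. For $x>0$ choose
$y_0\in\mathbb C$ with $xy_0^\mu=\zeta$. The nonzero roots of $S_m(xy^m)$ in $y$
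have moduli $(|\zeta'|/x)^{1/m}$, for the finitely many nonzero roots $\zeta'$ of
$S_m$. For large $x$ and $m\ne\mu$, none of these equals
$|y_0|=(|\zeta|/x)^{1/\mu}$. Exactly one summand of $\rho(x,-)$ then has a pole
at $y_0$, and $S_0(x)>0$. So $\rho$ is not a polynomial, a contradiction.
\qed
\end{proof}

For $(\real\to1+\real)\to\real$ we have $P_\xi(t)=(1+xty)^x$, and Case~2 yields
\eqref{eq:example}. By contrast, $(\real\to\real+\real)\to\real$ has a
wrapper-free presentation.

The \emph{fibrewise completion} $\Sigma_{\CT}\Kar(\LT)^{\mathrm{op}}$ splits only
the cotangent projectors. It is the full subcategory of $\Kar(\TT)$ on the
objects $((A,V),(1,p))$, and it is closed under finite products and coproducts.

\begin{corollary}[Failure of the fibrewise completion]
\label{cor:fibrewise}
Under the finite-model assumption, no full subcategory of the fibrewise
completion that contains $\TT$ is bicartesian closed. In particular, the
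fibrewise completion is not cartesian closed.
\end{corollary}

\begin{proof}
Suppose that $\mathcal S$ is such a subcategory and is bicartesian closed. The
universal property of a product, coproduct, or exponential says that a map of
hom-sets, natural in a test object, is bijective. Bijectivity passes from a test
object to its retracts, and every object of $\Kar(\TT)$ is a retract of an object
of $\TT$. Hence the inclusion $\mathcal S\to\Kar(\TT)$ preserves finite products
and coproducts, and then also exponentials. By induction every $\D(\tau)$ is
isomorphic to an object of $\mathcal S$, contrary to
Theorem~\ref{thm:criterion}.
\qed
\end{proof}

\subsection{The size of a wrapper-free type}

Making the inner domain finite removes the obstruction. The cost of eliminating
the wrapper then grows with the cardinality of that domain, however short its
description is.

\begin{theorem}[Nonelementary cost of wrapper elimination]
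\label{thm:size}
Let $\nu$ be a source type without $\real$ that has $K\ge1$ elements, and put
$$
\theta_\nu=(\nu\to1+\real)\to1+\real.
$$
Then $\theta_\nu$ has a wrapper-free presentation whose primal type $A$ satisfies
$\operatorname{arr}(A)\le K+2$. Under the finite-model assumption, every
wrapper-free presentation satisfies $\operatorname{arr}(A)\ge K/2$.

In particular, let $\nu_0=1+1$ and $\nu_{n+1}=\nu_n\to1+1$. Then $\theta_{\nu_n}$
has size $O(n)$, and under the assumption $\operatorname{arr}(A)$ is at least a
tower of $n$ twos.
\end{theorem}

\begin{proof}
By induction on $\nu$, it is isomorphic to the sum of $K$ copies of $1$. Hence
$\nu\to1+\real$ is isomorphic to $\sum_{j=0}^K\binom Kj\times\real^j$, where a
numeral denotes a sum of copies of $1$. The proof of
Proposition~\ref{prop:positive} gives
$\D(1+\real)\langle U\rangle\cong1+\real\times(\lreal\multimap U)$. By
\eqref{eq:bracket}, the primal idempotent splits through
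$$
\prod_{j=0}^K\Bigl(\tbinom Kj\times\real^j\;\to\;
1+\real\times(\lreal\multimap\lreal)^j\Bigr),
$$
which has $K+2$ distinct arrows. Lemma~\ref{lem:split} gives the presentation.

For the lower bound, Lemma~\ref{lem:count} gives
\begin{equation}
\label{eq:theta}
P_{\theta_\nu}(1)=\prod_{j=0}^K(1+xy^j)^{\binom Kjx^j}.
\end{equation}
By Proposition~\ref{prop:obstruction} and Hardy's theorem, a circuit with at most
$\operatorname{arr}(A)$ exponentiations computes this function on $\Omega$. Set
$y=2$. The bases $1+2^jx$ have distinct roots, so their logarithms are
independent modulo constants. The $K+1$ exponents have distinct degrees.
Lemma~\ref{lem:rank} gives $K+1\le2\operatorname{arr}(A)+1$.

For $\nu_n$ we have $K=2^h$, where $h$ is a tower of $n$ twos, and
$2^{h-1}\ge h$.
\qed
\end{proof}

The ambient types that~\cite{LSV} assigns to $\theta_{\nu_n}$ have only $O(n)$
distinct subexpressions, because each source constructor contributes boundedly
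many. On this family their wrappers save a nonelementary amount of type
structure.

\section{Related work and scope}

The closest work is~\cite{LSV}, which supplies the completed interpretation and
its concrete exponential. Its realization theorem gives wrapper-free
presentations of all objects over sets, so some restriction on the target is
necessary for our lower bounds. Its coproduct obstruction shows that constant
cotangents are insufficient. Corollary~\ref{cor:fibrewise} shows that, in the
syntax, adding all cotangent projectors is still insufficient. Sufficient
conditions for closure of Grothendieck constructions appear in~\cite{LVclosure}.
The use of retracts to model richer types goes back to Scott~\cite{Scott} and,
for dependent types, to Taylor~\cite{Taylor}.

Refuting type isomorphisms by finite cardinalities is an established
method~\cite{Soloviev,FDB,Ilik}, and retractions between simple types have been
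studied as well~\cite{RU}. Those works compare two given types. Here one retract
must be separated from all types, or from all small ones.
Appendix~\ref{app:transfer} adapts Friedman's partial
surjections~\cite{Friedman} to linear types, and Appendix~\ref{app:normal}
rederives the form of Wilkie's construction that we need. The factor
$(1+xy)^{x-1}$ in \eqref{eq:example} arises as in the one-hole contexts of
containers~\cite{AAGM}.

Our lower bounds concern presentations of CHAD's semantics. They do not address
transformations that represent functions differently, such as dual numbers, or
polymorphic targets. We do not establish the finite-model assumption for all true
equations among transcendental primitives. Theorem~\ref{thm:criterion} classifies
the displayed signatures, and we leave arbitrary source types open.

\section{Conclusion}

Cotangent projectors suffice to present variants through order one. Under the
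finite-model assumption they fail at order two, and where they suffice they can
require types of nonelementary size. For these targets, no choice of carriers
removes all the primal idempotents of simply typed CHAD.

\appendix

\section{Finite models of real equations}
\label{app:transfer}

This appendix proves Lemma~\ref{lem:transfer}. Fix finitely many declared
equations, and let $\Lambda\subseteq\RR$ be the ring generated by the
coefficients of their primitives. As $\Lambda$ is finitely generated, its quotient
$\mathbb F_0$ by a maximal ideal is a finite field. Choose any finite fields
$\mathbb F_0\subseteq X\subseteq\mathbb F$. The sizes obtained in this way form a
rich set.

Choose reals $\omega_1,\omega_2$ algebraically independent over $\Lambda$, and
put $\Lambda_1=\Lambda[\omega_1]$ and $\Lambda_2=\Lambda_1[\omega_2]$. Sending
them to generators of $X$ and $\mathbb F$ extends the quotient map to a surjective
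homomorphism $\pi:\Lambda_2\to\mathbb F$ with $\pi(\Lambda_1)=X$. Interpret the
primitives of our equations by applying $\pi$ to their coefficients, and all
others arbitrarily.

We relate the real model to this finite model, marking elements of the latter
with a bar. At $\real$ the relation $\sim$ is the graph of $\pi|_{\Lambda_1}$,
and at $\lreal$ it is the graph of $\pi$. It is componentwise at finite sums,
products, and biproducts. Two functions, linear or not, are related when they send
related arguments to related results. At ${!A}\otimes V$, the related pairs are
the finite sums $\sum_ia_i\otimes v_i\sim\sum_i\bar a_i\otimes\bar v_i$ with
$a_i\sim\bar a_i$ and $v_i\sim\bar v_i$.

At linear types the relation contains $(0,0)$ and is closed under addition. The
chosen primitives respect it because $\pi$ is a homomorphism. By induction on
terms, the two meanings of any closed term in these primitives are related. We
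now prove two statements by simultaneous induction on types.
\begin{enumerate}
\item At a cartesian type, $\sim$ is a partial function from the real
interpretation onto the finite one.
\item For a linear type $V$, there are $d$ and related linear maps
$s_V\sim\bar s_V:\lreal^d\multimap V$ and
$t_V\sim\bar t_V:V\multimap\lreal^d$ with $\bar s_V$ and $\bar t_V$ mutually
inverse.
\end{enumerate}
Statement (2) makes $\sim$ a partial surjection at $V$ as well: $t_V$ gives
single-valuedness, and $s_V$ gives surjectivity.

Ground types and finite sums, products, and biproducts are immediate. At $A\to B$
and $V\multimap W$, single-valuedness follows from surjectivity on the domain and
single-valuedness on the codomain. To lift $\bar f:A\to B$, send $a\sim\bar a$ to
a lift of $\bar f(\bar a)$, and send unrelated elements anywhere. This is possible
because a type is empty in one model exactly when it is empty in the other. To
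lift $\bar\phi:V\multimap W$, write it as $\bar s_W\bar M\bar t_V$ for a matrix
$\bar M$. Lift its entries to $\Lambda_2$ and take $s_WMt_V$.

For $A\to V$ and ${!A}\otimes V$, enumerate the finite interpretation of $A$ as
$\bar a_1,\dots,\bar a_n$ and choose $a_i\sim\bar a_i$. It suffices to lift the
evident isomorphisms with $V^n$ and their inverses.
\begin{itemize}
\item For $A\to V$, evaluate at the $a_i$. In the other direction, send $(v_i)_i$
to the function with value $v_i$ at every $a\sim\bar a_i$ and value zero at
unrelated elements.
\item For ${!A}\otimes V$, send $(v_i)_i$ to $\sum_ia_i\otimes v_i$. In the other
direction, send $a\otimes v$ to $v$ in position $i$ when $a\sim\bar a_i$, and to
zero when $a$ is unrelated.
\end{itemize}
These maps are linear and respect $\sim$, which completes the induction.

By abstraction, each of our equations may be taken to be between closed cartesian
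terms. Their common real meaning is related to both finite meanings. By (1),
those meanings are equal.
\qed

\section{A normal form for Skolem functions}
\label{app:normal}

This appendix proves Lemma~\ref{lem:integral}. Following Wilkie~\cite{Wilkie}, we
adjoin powers with irreducible bases and monomial exponents. Their independence
comes from Ax's theorem.

A \emph{tower} is a sequence of rings $R_n=\ZZ[x,y,z_1,\dots,z_n]$ of analytic
functions on $\Omega$, built as follows. Once $R_n$ is known to be a polynomial
ring on these generators, a \emph{base} of $R_n$ is an irreducible element that
is positive on $\Omega$ and is not one of the $z_i$. Thus $x$, $y$, and the prime
numbers are bases. We may then adjoin
$$
z_{n+1}=p_{n+1}^{\,m_{n+1}},
$$
where $p_{n+1}$ is a base of $R_n$, $m_{n+1}\ne1$ is a product of its generators,
and the pair $(p_{n+1},m_{n+1})$ has not been used before.

\begin{lemma}[Independence in a tower]
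\label{lem:tower}
The functions $x,y,z_1,\dots,z_n$ and $\log p$, for the nonconstant bases $p$ of
$R_n$, are algebraically independent over $\RR$.
\end{lemma}

\begin{proof}
We use induction on $n$. Let $\Pi$ be a finite set of nonconstant bases that
contains $x$, $y$, and the nonconstant members of $p_1,\dots,p_n$. Consider the
list
\begin{equation}
\label{eq:list}
\log p\quad(p\in\Pi),\qquad m_i\log p_i\quad(1\le i\le n).
\end{equation}
Its Jacobian has rank two. Its members and their exponentials lie in the field
generated over $\RR$ by the $n+\#\Pi+2$ functions $x,y,z_i,\log p$. If
\eqref{eq:list} is $\QQ$-linearly independent modulo constants, Ax's theorem
shows that these generators are algebraically independent. We use this twice.

First, for $n\ge1$, take $\Pi$ among the bases of $R_{n-1}$. A rational relation
in \eqref{eq:list} says that $\sum_ph_p\log p$ is constant, where
$$
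h_p=c_p+\sum_{i:\,p_i=p}c_im_i
$$
and $c_p=0$ for prime numbers $p$. The induction hypothesis gives $h_p=0$ for
nonconstant $p$. For the remaining terms, compare the coefficients of each
monomial $m_i$ and use the rational independence of logarithms of primes. The
pairs $(p_i,m_i)$ are distinct and $m_i\ne1$, so all coefficients vanish. Hence
$x,y,z_1,\dots,z_n$ are algebraically independent over $\RR$. In particular $R_n$
is a polynomial ring, and the earlier bases remain bases.

Second, for $n\ge0$, take $\Pi$ among the bases of $R_n$. An integer relation in
\eqref{eq:list} says that $\prod_{p\in\Pi}p^{c_p}\prod_iz_i^{c_i}$ is constant.
Unique factorization in $R_n$ makes all exponents zero. Since $\Pi$ can contain
any finite set of nonconstant bases, the lemma follows.
\qed
\end{proof}

Let $f\in R_n$ be positive on $\Omega$. Its irreducible factors have no zeros on
this connected set, so they can be chosen positive. Thus
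\begin{equation}
\label{eq:factor}
f=\prod_pp^{e_p}\prod_iz_i^{d_i},
\qquad
\log f=\sum_pa_p\log p\quad\text{with }a_p\in R_n,
\end{equation}
where $p$ ranges over finitely many bases and $e_p,d_i\in\NN$.

Every tower can be extended to contain a given Skolem function as a polynomial
with nonnegative coefficients. This is clear for inputs, constants, sums, and
products. For a gate $f^g$, factor $f$ as in \eqref{eq:factor} and expand
$g=g_0+\sum_{m\ne1}g_mm$ with $g_0,g_m\in\NN$. Then
$$
f^g=f^{g_0}\prod_{m\ne1}
\Bigl(\prod_p(p^m)^{e_p}\prod_i(p_i^{\,m_im})^{d_i}\Bigr)^{g_m},
$$
and we adjoin those powers $p^m$ and $p_i^{\,m_im}$ that are not yet present.

\paragraph{Proof of Lemma~\ref{lem:integral}.}
Factoring the $f_i$ in $\ZZ[x,y]$ gives a tower in which $Z$ is a monomial in the
$z_i$. Extend it to a tower $R_n$ containing $G$ and $G\,y^{Z\rho}$. Apply
\eqref{eq:factor} to both and subtract, obtaining
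$$
Z\rho\,\log y=\sum_pa_p\log p\qquad\text{with }a_p\in R_n.
$$
Lemma~\ref{lem:tower} allows us to compare the coefficients of $\log y$, so
$Z\rho=a_y\in R_n$. Comparing the coefficients of the monomial $Z$ now gives
$\rho\in\ZZ[x,y]$.
\qed

\section{Richer targets}
\label{app:richer}

An implementation may offer lists, trees, and streams, or may use a single type
for primal and cotangent scalars. We treat these two changes in turn.

\subsection{Inductive and coinductive types}

Extend the cartesian types by variables $Y$ and by $\mu Y.B$ and $\nu Y.B$, where
variables occur neither to the left of an arrow nor inside linear types. Add the
terms and laws of initial algebras and final coalgebras. Such types denote
polynomial functors on sets~\cite{AAG}, so standard models extend to them. A model
of finite size may now contain infinite types. Lemma~\ref{lem:transfer} still
applies when the declared equations belong to the unextended language.

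\begin{proposition}
Under the finite-model assumption, Theorems~\ref{thm:criterion}
and~\ref{thm:size} and Corollary~\ref{cor:fibrewise} hold for the extended
target.
\end{proposition}

\begin{proof}
Only the circuit in Proposition~\ref{prop:obstruction} needs a new construction.
Fix a model of the splitting, so that $\#A=P_\tau(1)$ is finite and positive. For
each subexpression $B$ of $A$, let $n(B)$ be its cardinality or dimension when all
free type variables denote singletons.

We claim that if $2\le n(B)<\infty$, then $n$ is finite on the immediate
subexpressions of $B$. Moreover, $n(B)$ is computed from them by the earlier
rules, together with $n(\mu Y.B')=n(\nu Y.B')=n(B')$. For the old constructors
this follows by inspection. For a binder, write the functor as
$\Phi(Y)=\sum_{s\in S}Y^{Q_s}$. If all $Q_s$ are empty, both fixed points are
$S=\Phi(1)$. Otherwise the initial algebra is empty or infinite, and the final
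coalgebra is a singleton or infinite. This proves the claim.

Replace every subexpression with $n(B)\le1$ by that constant, and drop zero
summands. The gates on which the output still depends form a circuit with value
$\#A$ and at most $\operatorname{arr}(A)$ exponentiations. This circuit may depend
on the model, but there are finitely many possibilities. When a rich set is
covered by finitely many subsets, one of them is rich. Thus one circuit works on a
rich set.
\qed
\end{proof}

\subsection{A single scalar type}

Now add to the target of Section~\ref{sec:presentations} an isomorphism
$\real\cong(\lreal\multimap\lreal)$, interpreted by scalar multiplication and
evaluation at $1$. This forces $x=y$. We therefore assume instead that each finite
set of declared equations has standard models of size $(x,x)$ for infinitely many
$x$. Appendix~\ref{app:transfer} proves this for true equations in polynomial
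primitives and the new isomorphism: take $X=\mathbb F$ and $\Lambda_2=\Lambda_1$.

\begin{proposition}
Under this assumption, $(\real\to1+\real)\to\real$ has no wrapper-free
presentation, and the bounds of Theorem~\ref{thm:size} hold.
\end{proposition}

\begin{proof}
The proof of Proposition~\ref{prop:obstruction} and Hardy's theorem give a
circuit in $x$ that computes $P_\tau(1)$, with $y=x$, on $(0,\infty)$. Formula
\eqref{eq:example} becomes $x^{Z\rho}$ with $Z=(1+x^2)^x$ and
$\rho=1+x^3/(1+x^2)$. Appendix~\ref{app:normal} applies with the single variable
$x$ and Jacobian rank one. It would make $\rho$ a polynomial, which it is not.

In \eqref{eq:theta} the bases become $1+x^{j+1}$. Their logarithms have distinct
positive orders at zero, so Lemma~\ref{lem:rank} gives the same bound.
\qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAG}
Abbott, M., Altenkirch, T., Ghani, N.: Containers: constructing strictly positive
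types. Theoret. Comput. Sci. \textbf{342}, 3--27 (2005)

\bibitem{AAGM}
Abbott, M., Altenkirch, T., Ghani, N., McBride, C.: $\partial$ for data:
differentiating data structures. Fund. Inform. \textbf{65}, 1--28 (2005)

\bibitem{Ax}
Ax, J.: On Schanuel's conjectures. Ann. of Math. \textbf{93}, 252--268 (1971)

\bibitem{FDB}
Fiore, M., Di~Cosmo, R., Balat, V.: Remarks on isomorphisms in typed lambda
calculi with empty and sum types. Ann. Pure Appl. Logic \textbf{141}, 35--50
(2006)

\bibitem{Friedman}
Friedman, H.: Equality between functionals. In: Logic Colloquium. Lecture Notes
in Mathematics, vol.~453, pp. 22--37. Springer (1975)

\bibitem{Hardy}
Hardy, G.H.: Orders of Infinity. Cambridge University Press (1910)

\bibitem{Ilik}
Ilik, D.: Axioms and decidability for type isomorphism in the presence of sums.
arXiv:1401.2567 (2014)

\bibitem{LSV}
Lucatelli~Nunes, F., Simm, D., V\'ak\'ar, M.: Simply typed reverse-mode automatic
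differentiation with variants: denotational correctness via idempotent
completion. arXiv:2607.14453 (2026)

\bibitem{LV}
Lucatelli~Nunes, F., V\'ak\'ar, M.: CHAD for expressive total languages. Math.
Structures Comput. Sci. \textbf{33} (2023). arXiv:2110.00446

\bibitem{LVclosure}
Lucatelli~Nunes, F., V\'ak\'ar, M.: Monoidal closure of Grothendieck
constructions via $\Sigma$-tractable monoidal structures and Dialectica formulas.
arXiv:2405.07724

\bibitem{RU}
Regnier, L., Urzyczyn, P.: Retractions of types with many atoms.
arXiv:cs/0212005 (2002)

\bibitem{Scott}
Scott, D.: Data types as lattices. SIAM J. Comput. \textbf{5}, 522--587 (1976)

\bibitem{Soloviev}
Solov'ev, S.V.: The category of finite sets and Cartesian closed categories.
J. Soviet Math. \textbf{22}, 1387--1400 (1983)

\bibitem{Taylor}
Taylor, P.: Recursive Domains, Indexed Category Theory and Polymorphism. Ph.D.
thesis, University of Cambridge (1986)

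\bibitem{VS}
V\'ak\'ar, M., Smeding, T.: CHAD: combinatory homomorphic automatic
differentiation. ACM Trans. Program. Lang. Syst. \textbf{44}(3) (2022)

\bibitem{Wilkie}
Wilkie, A.J.: On exponentiation---a solution to Tarski's high school algebra
problem. Quaderni di Matematica \textbf{6}, 107--129 (2000)

\end{thebibliography}

\end{document}
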